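# Neural SDE - A short proof of the diffusion limit through Itô's formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peluchetti and Favaro showed that residual networks whose Gaussian parameters shrink with depth converge, jointly over inputs, to a diffusion process. We prove their theorem with one application of Itô's formula and one Grönwall estimate. The same argument gives weak uniqueness of the limit, covers explosive limits, and needs only a twice continuously differentiable activation.

## 1 Introduction

This note concerns the infinite-depth limit of a residual network of fixed width. The main theorem of Peluchetti and Favaro [15, Theorem 2.1] identifies this limit as the solution of a stochastic differential equation (SDE). The noise enters inside the activation $\phi$, so the network is not an Euler scheme for that SDE. The proofs known to us handle this by expanding $\phi$ in a Taylor series and bounding moments of the remainders. They then use either the general theory of diffusion approximation [15, 16] or the error analysis of the Euler scheme [4, 5].

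Both stages can be avoided by switching on the noise of each layer gradually. If a pre-activation is the endpoint of $h_t = s\,w_t$, where $w$ is a Brownian motion (BM), then

$$d\phi(h_t)=\tfrac12\phi''(h_t)\,s^2\,dt+\phi'(h_t)\,s\,dw_t .$$

This exact identity already has the form of the limiting SDE, with the derivatives of $\phi$ taken at the small value $h_t$ instead of at $0$. We subtract the two equations and apply Grönwall's lemma. The resulting proof: i) has no Taylor remainders and no moment bounds for the network; ii) uses no tightness, martingale problem or convergence theorem for Markov chains or numerical schemes; iii) obtains weak uniqueness as a consequence of the convergence.

## 2 Neural SDE Limits

### 2.1 SDEs and Weak Solutions

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Scalar functions act on vectors coordinatewise. Consider an SDE in $\mathbb R^d$:

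$$dz_t=\mu(z_t)\,dt+\sigma(z_t)\,dw_t. \tag{1}$$

A *weak solution* consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_t)$-BM $w$, a stopping time $\zeta\in(0,\infty]$, and a continuous adapted process $z$ satisfying (1) on $[0,\zeta)$. When $\zeta<\infty$, the path of $z$ is required to be unbounded. We call $\zeta$ the explosion time and set

$$\tau_R=\inf\{t<\zeta:\|z_t\|\ge R\}.$$

Then $T\wedge\tau_R<\zeta$ for finite $T$, and $\tau_R\uparrow\zeta$ as $R\uparrow\infty$. *Weak uniqueness* means that the law of $z_0$ determines the law of $(z,\zeta)$.

### 2.2 Architecture, Parameter Distributions and Activation Functions

Let $d_c$ be the width and $d_l$ the depth, and put $\Delta t=1/d_l$. We pass $N$ inputs through the same network:

$$x^n_{l+1}=x^n_l+\phi(W_lx^n_l+b_l)\in\mathbb R^{d_c},\qquad n=1,\dots,N,\quad l=0,1,\dots$$

Stack the states as $X_l=(x_l^1,\dots,x_l^N)\in\mathbb R^d$, where $d=Nd_c$. The continuous-time interpolation is $\bar X_t=X_{\lfloor t/\Delta t\rfloor}$, so the output layer is $\bar X_1$.

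**Assumption 2.1** (Gaussian Parameters)**.** *All entries of all the $W_l$ and $b_l$ are independent centered Gaussians, with variance $\sigma_w^2\Delta t$ for weights and $\sigma_b^2\Delta t$ for biases. The input $X_0$, deterministic or random, is independent of them, and its law does not depend on $d_l$.*

**Assumption 2.2** (Activation Function)**.** *$\phi\in C^2(\mathbb R)$ and $\phi(0)=0$.*

Assumption 2.2 is weaker than its counterpart in [15], which also asks for a third derivative and for growth bounds.

For $z=(z^1,\dots,z^N)\in\mathbb R^d$ define

$$V(z)=\Big[\big(\sigma_b^2+\sigma_w^2\langle z^m,z^n\rangle\big)\,\mathrm I_{d_c}\Big]_{m,n=1}^N,\qquad S(z)=V(z)^{1/2},\qquad v(z)=\operatorname{diag}V(z)\in\mathbb R^d,$$

where the root is the symmetric positive semidefinite one. The $i$-th row $S_i$ of $S$ satisfies $\|S_i\|^2=v_i$. The stacked pre-activation $(W_lz^n+b_l)_{n\le N}$ is a centered Gaussian vector with covariance $V(z)\Delta t$. Hence $X_l$ is the Markov chain with transition

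$$z\longmapsto z+\phi(g),\qquad g\sim\mathcal N\big(0,V(z)\Delta t\big). \tag{2}$$

### 2.3 Joint Diffusion Limits

Write $D[0,T]$ for the space of càdlàg paths in $\mathbb R^d$ with the Skorohod topology.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, consider the SDE*

$$dz_t=\tfrac12\phi''(0)\,v(z_t)\,dt+|\phi'(0)|\,S(z_t)\,dw_t,\qquad z_0\sim X_0. \tag{3}$$

*i) It has a weak solution, which is weakly unique. If $\phi''(0)=0$, then $\zeta=\infty$ almost surely.*

*ii) On the probability space of any weak solution there is, for each $d_l$, a process $\bar y$ with the law of $\bar X$ such that, for all $T,R>0$,*

$$\sup_{t\le T\wedge\tau_R}\|\bar y_t-z_t\|\longrightarrow0\quad\text{in probability as }d_l\uparrow\infty. \tag{4}$$

*iii) If $\zeta>T$ almost surely, then $\bar X$ converges in law to $z$ in $D[0,T]$. In all cases,*

$$\mathbb E\big[F(\bar X)\big]\longrightarrow\mathbb E\big[F(z);\ \zeta>T\big] \tag{5}$$

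*for every bounded continuous $F:D[0,T]\to\mathbb R$ that vanishes on all paths of sufficiently large supremum norm.*

For $N=2$, equation (3) is equation (3) of [15], because $|\phi'(0)|S=(\phi'(0)^2V)^{1/2}$. Taking $T=1$ gives the theorem of that paper. Appendix B contains the proof. Appendix A states the one result on SDEs that it uses, and notes that the choice of square root is immaterial.

When $\phi''(0)\ne0$, convergence has to be understood up to explosion, as in (4) and (5). For example, take $N=d_c=\sigma_b=\sigma_w=z_0=1$ and $\phi(a)=a^2$. The solution is $z_t=\tan(t+\pi/4)$, which explodes at time $\pi/4<1$.

## 3 Related Work and Conclusions

The proof in [15] (see also [16]) checks three infinitesimal moment conditions, using Taylor expansions and an integrability lemma for $\phi''$ and $\phi'''$. It then applies a theorem of Nelson [13], which rests on the tightness and martingale problem theory of [17]. As used there, that theorem assumes non-explosion and weak uniqueness. The explosive case is treated in a remark, and uniqueness is deduced from smoothness of the diffusion matrix. The symmetric root is in general not smooth: for $d_c=1$ and $N=2$ one has $(\operatorname{tr}S)^2=\operatorname{tr}V+2\sigma_b\sigma_w|z^1-z^2|$. It is Lipschitz, however, and that is all we need.

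The closest works are [4, 5] and [2]. Cohen, Cont, Rossier and Xu [4, 5] prove strong convergence for a more general class of weights, splitting each layer into an Euler step and a residual. Armstrong and Brigo [2] study schemes that apply a smooth map to a Brownian increment, which is how we view the network. Their proof uses a Taylor expansion, bounds on third derivatives and the convergence theorem for the Euler scheme. A general theorem on convergence in probability of one-step schemes is [9, Theorem 3.3]. In [7, 11] the weights lie outside the activation, so the network is itself an Euler scheme and the drift in (3) does not arise. We use none of these results.

Our individual tools have precedents. Feeding a running Brownian increment into a nonlinear map goes back to McKean's construction of BM on Lie groups [12]. Stopping when the error becomes large is standard for Euler schemes [6], and stopping when a Brownian increment becomes large is used, for instance, in [10]. Deducing weak uniqueness from approximations built out of the noise is classical [14, Section 5.3]. Lemma B.1 is an instance of the Araki–Yamagami inequality [1], and we include its textbook proof [3, Section VII.5].

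The contribution of this note is to combine these tools so that the network and its limit satisfy two Itô equations of the same form. A single estimate with bounded integrands then gives both convergence and uniqueness, for any number of inputs.

## A Background on SDEs

Besides Itô's formula, Itô's isometry and Grönwall's lemma, we use Itô's existence theorem in the following form [8, Section 1.1].

**Theorem A.1.** *If $\mu$ and $\sigma$ are locally Lipschitz, then (1) has a weak solution, in the sense of Section 2.1, for every initial law. If they are globally Lipschitz, then $\zeta=\infty$ almost surely.*

The following remark is needed only if one prefers another square root in (3), such as a Cholesky factor. Let $\sigma$ be a Borel $d\times d$ matrix function with $\sigma\sigma^\top=\phi'(0)^2V$. Polar decomposition gives $\sigma=|\phi'(0)|SU$ with $U$ orthogonal and Borel. By Lévy's characterization, $\int U(z_t)\,dw_t$ and $\int U(z_t)^\top dw_t$ are BMs, where the integrands are set to $\mathrm I_d$ from time $\zeta$ on. So the two equations have the same solutions $z$, after a change of driving BM.

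## B Proof of Main Theorem

**Lemma B.1.** *The map $S$ is globally Lipschitz.*

*Proof.* Let $P,Q$ be symmetric matrices with orthonormal eigenbases $(e_i),(f_j)$ and eigenvalues $(p_i),(q_j)$, and write $|P|=(P^2)^{1/2}$. We have $\langle e_i,(P-Q)f_j\rangle=(p_i-q_j)\langle e_i,f_j\rangle$, and likewise for $|P|-|Q|$. Therefore

$$\big\||P|-|Q|\big\|^2=\sum_{i,j}(|p_i|-|q_j|)^2\langle e_i,f_j\rangle^2\le\sum_{i,j}(p_i-q_j)^2\langle e_i,f_j\rangle^2=\|P-Q\|^2 .$$

Let $A(z)$ be the $(1+d_c)\times N$ matrix with columns $(\sigma_b,\sigma_wz^n)$, so that $S=(A^\top A)^{1/2}\otimes\mathrm I_{d_c}$. The symmetric matrix $P(z)=\begin{bmatrix}0&A^\top\\A&0\end{bmatrix}$ is affine in $z$, so $|P(z)|$ is Lipschitz in $z$. Its upper left block is $(A^\top A)^{1/2}$. □

*Proof of Theorem 2.1.* The map $v$ is polynomial and $S$ is Lipschitz. Theorem A.1 thus gives existence, and also non-explosion when $\phi''(0)=0$. Replacing $\phi(a)$ by $\phi(-a)$ changes neither the transition law (2) nor equation (3), so we may assume $\phi'(0)\ge0$. Let $(z,w,\zeta)$ be **any** weak solution of (3).

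**Step 1: the network as an Itô process.** Set $y_0=z_0$ and, for $l=0,1,\dots$,

$$y_t=y_{l\Delta t}+\phi\big(S(y_{l\Delta t})(w_t-w_{l\Delta t})\big),\qquad l\Delta t\le t\le(l+1)\Delta t.$$

Since $\phi(0)=0$, this defines a continuous adapted process. With $\underline t=\lfloor t/\Delta t\rfloor\Delta t$, put

$$\bar y_t=y_{\underline t},\qquad h_t=S(\bar y_t)(w_t-w_{\underline t}),\qquad\text{so that}\quad y_t=\bar y_t+\phi(h_t).$$

The sequence $(y_{l\Delta t})_l$ is a Markov chain with transition (2), so $\bar y$ has the law of $\bar X$. Itô's formula on each layer gives, for each coordinate $i$,

$$dy_{t,i}=\tfrac12\phi''(h_{t,i})\,v_i(\bar y_t)\,dt+\phi'(h_{t,i})\,S_i(\bar y_t)\,dw_t. \tag{6}$$

**Step 2: comparing (6) with (3).** Fix $T,R>0$ and $\varepsilon,\delta\in(0,1]$. Below, $C$ denotes constants that do not depend on $\varepsilon$, $\delta$ or $\Delta t$. Define the stopping time

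$$\rho=T\wedge\tau_R\wedge\inf\big\{t<\zeta:\ \|y_t-z_t\|\ge\varepsilon\ \text{ or }\ \|w_t-w_{\underline t}\|\ge\delta\big\}.$$

On $\{\rho=0\}$ there is no error to estimate, as $\bar y_0=y_0=z_0$. Otherwise the bounds $\|z_t\|\le R$, $\|y_t-z_t\|\le\varepsilon$ and $\|w_t-w_{\underline t}\|\le\delta$ hold on all of $[0,\rho]$, because $y$ and $z$ are continuous and $w_t-w_{\underline t}$ jumps only to $0$. So up to time $\rho$, both $z_t$ and $\bar y_t$ lie in the ball of radius $R+1$, on which $S$ and $v$ are bounded and Lipschitz. In particular $\|h_t\|\le C\delta$.

By continuity of $\phi,\phi',\phi''$ at $0$, there is a deterministic $\eta=\eta(\delta)$, independent of $\varepsilon$ and $\Delta t$ and tending to $0$ with $\delta$, such that for $t\le\rho$

$$\|y_t-\bar y_t\|=\|\phi(h_t)\|\le\eta,\qquad|\phi^{(k)}(h_{t,i})-\phi^{(k)}(0)|\le\eta\quad(k=1,2). \tag{7}$$

Subtracting (3) from (6) gives $d(y_t-z_t)=\alpha_t\,dt+\beta_t\,dw_t$. The $i$-th rows of $\alpha_t$ and $\beta_t$ equal

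$$\big(\phi^{(k)}(h_{t,i})-\phi^{(k)}(0)\big)f(\bar y_t)+\phi^{(k)}(0)\big(f(\bar y_t)-f(z_t)\big),$$

with $(k,f)=(2,v_i/2)$ and $(k,f)=(1,S_i)$ respectively. By (7),

$$\|\alpha_t\|+\|\beta_t\|\le C\big(\eta+\|y_t-z_t\|\big)\qquad(t\le\rho).$$

Let $u(t)=\mathbb E\|y_{t\wedge\rho}-z_{t\wedge\rho}\|^2$, which is at most $1$. The Cauchy–Schwarz inequality and Itô's isometry give, for $t\le T$,

$$u(t)\le2\,\mathbb E\int_0^{t\wedge\rho}\big(T\|\alpha_s\|^2+\|\beta_s\|^2\big)\,ds\le C\int_0^t\big(\eta^2+u(s)\big)\,ds .$$

By Grönwall's lemma, $\mathbb E\|y_\rho-z_\rho\|^2=u(T)\le C\eta^2$.

Suppose that $\|y_\rho-z_\rho\|<\varepsilon$ and $\sup_{t\le T}\|w_t-w_{\underline t}\|<\delta$. Then $\rho=T\wedge\tau_R$, and by (7) we have $\|\bar y_t-z_t\|\le\varepsilon+\eta$ up to this time. Chebyshev's inequality therefore yields

$$\Pr\Big(\sup_{t\le T\wedge\tau_R}\|\bar y_t-z_t\|>\varepsilon+\eta\Big)\le\frac{C\eta^2}{\varepsilon^2}+\Pr\Big(\sup_{t\le T}\|w_t-w_{\underline t}\|\ge\delta\Big).$$

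The last term vanishes as $\Delta t\downarrow0$, because Brownian paths are uniformly continuous on $[0,T]$. Letting next $\delta\downarrow0$, with $\varepsilon$ fixed but arbitrary, proves (4).

**Step 3: convergence in law and uniqueness.** If $\zeta>T$ almost surely, then $\Pr(\tau_R\le T)\to0$ as $R\uparrow\infty$. By (4), $\bar y\to z$ uniformly on $[0,T]$ in probability, and so $\bar X\to z$ in law in $D[0,T]$.

In general, take $F$ as in (5), and choose $R$ so that $F$ vanishes on paths of supremum norm at least $R-1$. On $\{\tau_R>T\}$ we have $\zeta>T$, and (4) gives $F(\bar y)\to F(z)$ in probability. On $\{\tau_R\le T\}$ we have $F(z)\mathbb 1_{\zeta>T}=0$, and also $F(\bar y)=0$ whenever $\|\bar y_{\tau_R}-z_{\tau_R}\|\le1$. Hence $F(\bar y)\to F(z)\mathbb 1_{\zeta>T}$ in probability, and bounded convergence gives (5).

The left side of (5) does not depend on which weak solution we chose, so neither does the right side. Every bounded continuous function on $D[0,T]$ is a bounded pointwise limit of admissible $F$, obtained by multiplying it by continuous cutoffs of the supremum norm. Thus, for every $T$, the measure $\Pr(z|_{[0,T]}\in\cdot\,,\ \zeta>T)$ is the same for all weak solutions. These measures determine the law of $(z,\zeta)$, which proves weak uniqueness. For a given $T$ the argument uses the solution only on $[0,T]$, so it applies equally to solutions defined only for $t\le1$. □
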